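# When Is the Post-Nonlinear Causal Model Identifiable with a Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-nonlinear (PNL) method for causal discovery fits both directions and keeps the one whose residual can be made independent of the presumed cause. Identifiability theorems exclude an exact fit in the wrong direction. The method needs more: the wrong direction must not fit arbitrarily well. We determine when such a margin exists. For a scalar cause, under continuity and positivity assumptions, it exists exactly when the model is identifiable. This equivalence fails once the cause has two coordinates. For a scalar effect we give the complete list of situations without a margin, with no regularity condition on the mechanism. Three of its four classes are infinite-dimensional, and they are described by hyperbolic complete monotonicity and by log-concavity. They contain the Cox model with Gaussian covariates, which is identifiable and yet is a limit of reverse models. Outside the list, one margin holds against all invertible representations of the cause, in all dimensions, and the direction can be learned even under slight misspecification. We also treat vector-valued effects and causal graphs.

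## 1 INTRODUCTION

Functional causal models orient an edge by restricting how the effect is generated. The PNL model of Zhang and Hyvärinen (2009) is

$$x_2=f_2(f_1(x_1)+e_2),\tag{1}$$

where the disturbance $e_2$ is independent of the cause $x_1$ and the distortion $f_2$ is invertible. For scalar variables and smooth ingredients, they showed that a model of the same form can hold in the reverse direction only in a few situations, each with finitely many parameters up to the distortions. They proposed to find the direction by minimizing, over neural networks, the mutual information between the residual and the presumed cause.

The theorem does not by itself justify the method. It says that the objective never equals zero in the wrong direction, but the objective ranges over a non-compact class of functions, and its infimum may still be zero. A sufficiently flexible fit then accepts both directions. The same issue decides whether the model can be used as an approximation to reality, which was its original motivation. If reverse models come arbitrarily close to the data, the slightest misspecification can reverse the answer.

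Later work has extended exact identifiability of additive noise models (Hoyer et al., 2009) to graphs (Peters et al., 2014) and, through a tensor differential equation, to groups of variables (Göbler et al., 2025). Groups observed through unknown invertible maps are also studied in causal representation learning (Morioka & Hyvärinen, 2024). Consistency is known for additive noise (Kpotufe et al., 2014; Mooij et al., 2016), where regression determines the residual and there is no distortion to optimize. Genin and Mayo-Wilson (2020) studied the difference between identifiability and statistical decidability in linear models. To our knowledge, the PNL models that are limits of reverse PNL models have not been determined. The usual differential equations do not survive the limit, since nothing controls the derivatives of the approximating functions.

We solve this problem for a scalar effect and a cause of any dimension. There are two main tools. The first is a symmetrization that eliminates the unknown reverse model altogether: without a margin, two independent copies of the undistorted effect must be a mixture of time-reversible autoregressions. The second shows that diffeomorphisms of the plane can imitate a reverse model of any dimension. The resulting necessary and sufficient conditions coincide. They lead to the hyperbolically completely monotone densities, which Bondesson (1992) developed for the study of infinite divisibility.

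## 2 IDENTIFIABILITY WITH A MARGIN

Let $x_1\in\mathbb R^p$ and $x_2\in\mathbb R^q$. A *reverse model* is a law under which $l(x_1)-g(x_2)$ is independent of $x_2$, for some homeomorphism $l$ of $\mathbb R^p$ and some Borel function $g$. We use the following assumptions.

**A1.** The data follow (1), where $f_1$ is Borel, $f_1(x_1)$ is not almost surely constant, $f_2$ is a homeomorphism of $\mathbb R^q$, and $e_2$ has a density $\nu$.

**A2.** $q=1$, and $\nu$ is positive, Lipschitz, and $C^\infty$ outside a finite set.

**Notation.** Put $X=x_1$, $U=f_1(x_1)$, $N=e_2$ and $Y=f_2^{-1}(x_2)=U+N$. We call $U$ the *signal* and write $m$ for the density of $Y$. Let $d$ denote total variation distance, and let $\operatorname{dep}(A,B)=d(P_{A,B},P_A\otimes P_B)$. Changing the joint law by $\epsilon$ changes $\operatorname{dep}$ by at most $3\epsilon$.

**Definition 1** *The margin against $x_2\to x_1$ is*

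$$\Delta=\Delta(x_2\to x_1)=\inf_{l,g}\ \operatorname{dep}\big(l(x_1)-g(x_2),\,x_2\big),$$

*where $l$ ranges over homeomorphisms of $\mathbb R^p$ and $g$ over Borel functions. We write $\Delta^*\le\Delta$ for the infimum when $l$ may be any injective Borel map into any $\mathbb R^k$.*

Both quantities are unchanged when $x_2$ is replaced by $Y$.

**Definition 2** *A probability density $r$ on $\mathbb R^q\times\mathbb R^q$ is $\nu$-reversible if, almost everywhere,*

$$r(s,t)=\mu(s)\,\nu(t-v(s))=r(t,s)\tag{2}$$

*for some density $\mu$ and some Borel function $v$.*

Such an $r$ is the law of two consecutive states of a stationary, time-reversible autoregression with innovation density $\nu$. Our first theorem needs no smoothness. All proofs are in the Appendix.

**Theorem 3** *Suppose that A1 holds and $\Delta^*=0$. Then there is a probability measure $\Lambda$ on the $\nu$-reversible densities such that*

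$$m(s)\,m(t)=\int r(s,t)\,\Lambda(dr).\tag{3}$$

To solve (3) we need two definitions and two lemmas.

**Definition 4** *A scalar disturbance is special if, after an affine change of variable, its density is one of the four in Table 1.*

**Definition 5** *A positive density $m$ on $\mathbb R$ is log-HCM if, for every $u$, the product $m(u+x)\,m(u-x)$ is a completely monotone function of $\cosh x$. Equivalently, $e^Y$ has a hyperbolically completely monotone (HCM) density.*

Log-HCM densities are log-concave. They include the Gaussian densities and those in rows II and III of Table 1, and they are closed under convolution (Bondesson, 1992, Chapter 5).

**Lemma 6** *Under A2, if a $\nu$-reversible density has non-constant $v$, then the disturbance is special. For the four densities of Table 1, every $\nu$-reversible density is proportional to, respectively,*

$$
\begin{aligned}
&\text{I.}&&\exp\{-(s^2+t^2)/2+c(s+t)+Bst\},&&|B|<1,\\
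&\text{II.}&&\exp\{\alpha(s+t)-c_1(e^s+e^t)-c_2e^{s+t}\},&&c_i\ge0,\\
&\text{III.}&&e^{\alpha(s+t)}\{c_0+c_1(e^s+e^t)+c_2e^{s+t}\}^{-\lambda},&&c_i\ge0,\\
&\text{IV.}&&\exp\{\alpha(s+t)-\lambda\max(a,s,t,s+t-b)\},&&a\in[-\infty,\infty),\ b\in(-\infty,\infty].
\end{aligned}
$$

The three smooth disturbance families are those found by Zhang and Hyvärinen (2009), and densities I–III are familiar from conditional specification (Arnold et al., 1999). We include a full proof because $v$ is only assumed measurable and $\nu$ may have kinks.

Call a signal law *elementary* if it is the law of some $F(Z)$ with the following property. The vector $Z$, of any finite dimension, is independent of $N$, and with $Y'=F(Z)+N$, some residual $Z-g(Y')$ has a density and is independent of $Y'$.

**Lemma 7** *Suppose that A1 holds, $p\ge2$, and $x_1$ has a density. If the law of $U$ is a weak limit of elementary laws, then $\Delta=0$, even when $l$ is restricted to $C^\infty$ diffeomorphisms.*

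The construction is in the spirit of the approximation by conjugation of Anosov and Katok (1970). We can now state the main result.

**Theorem 8** *Suppose that A1 and A2 hold, $p\ge2$, and $x_1$ has a density. The following are equivalent.*

*(i) $\Delta=0$.*

*(ii) $\Delta^*=0$.*

*(iii) The mutual information $I(l(x_1)-g(x_2);x_2)$ has infimum zero over $C^\infty$ diffeomorphisms $l$ and Borel functions $g$.*

*(iv) After rescaling $Y$, $U$ and $N$ by a common factor, and moving a constant from $N$ to $U$, one of the situations in Table 1 holds.*

*Moreover, (ii) implies (iv) for every $p\ge1$ and every law of $x_1$.*

Table 1: The situations without a margin, for a scalar effect and a cause of dimension at least two.

| | Disturbance | $\nu(e)\propto$ | Density of $Y=f_2^{-1}(x_2)$ |
|---|---|---|---|
| I | Gaussian | $\exp(-e^2/2)$ | Gaussian |
| II | log-gamma | $\exp(\alpha e-\exp e)$, $\alpha>0$ | log-HCM |
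| III | log-F | $\exp(\alpha e)(1+\exp e)^{-\lambda}$, $0<\alpha<\lambda$ | log-HCM |
| IV | asymmetric Laplace | $\exp(\alpha e-\lambda\max(e,0))$, $0<\alpha<\lambda$ | log-concave |

Only the laws of the signal and the disturbance appear in the table. For a scalar cause, a non-invertible $f_1$ reveals the direction (Zhang & Hyvärinen, 2009, Corollary 10). For a vector cause, the shape of $f_1$ has no bearing on the existence of a margin once the law of $f_1(x_1)$ is fixed.

The next corollary follows at once, since $m$ is log-concave in every row.

**Corollary 9** *Under A1 and A2, if the disturbance is not special, or if $m$ is not log-concave, then $\Delta^*>0$.*

For vector-valued effects we obtain a complete answer for Gaussian disturbances and a sufficient condition for disturbances with independent coordinates.

**Corollary 10** *Suppose that A1 holds, with $q$ arbitrary.*

*(i) Let $e_2$ be Gaussian. If $U$ is not a (possibly degenerate) Gaussian vector, then $\Delta^*>0$. If it is, and $x_1$ has a density with $p\ge2$, then $\Delta=0$.*

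*(ii) If $e_2$ has independent coordinates, each with a density as in A2 and none special, then $\Delta^*>0$.*

The restriction $p\ge2$ in Theorem 8 is essential. On the line, identifiability automatically comes with a margin.

**Theorem 11** *Suppose that A1 holds with $p=1$, that $x_1$ has a positive density, that $f_1$ is continuous, and that $\nu$ is positive, bounded and continuous. Then $\Delta=0$ if and only if the law of $(x_1,x_2)$ is itself a reverse model.*

## 3 CONSEQUENCES FOR THE IDENTIFICATION METHOD

By Pinsker's inequality, the objective of Zhang and Hyvärinen (2009, Section 3) satisfies

$$I\big(l(x_1)-g(x_2);x_2\big)\ge2(\Delta^*)^2$$

for every injective $l$. Outside Table 1, this bound is positive and does not depend on the size or the output dimension of the networks. Inside Table 1, Theorem 8 shows that for a vector cause the objective has infimum zero in both directions.

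The margin also measures the tolerable misspecification. Let $D$ be the total variation distance from the data law $P$ to the set of reverse models. Then

$$D\le\Delta\le3D.\tag{4}$$

For the first inequality, replace the residual by an independent copy. For the second, use the Lipschitz property of $\operatorname{dep}$.

Consider the rule that computes a kernel density estimate, evaluates $\Delta(x_1\to x_2)$ and $\Delta(x_2\to x_1)$ under it, and selects the direction with the smaller value. Let the bandwidth satisfy $h_n\to0$ and $nh_n^{p+q}\to\infty$.

**Corollary 12** *Let $P$ satisfy A1 and have $\Delta>0$. If the data are drawn independently from any density $P'$ with $d(P,P')<\Delta/6$, then almost surely the rule selects $x_1\to x_2$ for all large $n$.*

Indeed, the estimate converges to $P'$ in total variation almost surely (Devroye, 1983). Both scores are 3-Lipschitz in the law, and at $P$ they equal $0$ and $\Delta$. We make no claim about rates or computational cost. When $\Delta=0$, on the other hand, (4) shows that every neighborhood of $P$ contains a reverse model, so no misspecification can be tolerated.

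## 4 MORE THAN TWO VARIABLES

Consider vector-valued variables $x_i=f_{i,2}(f_{i,1}(pa_i)+e_i)$, $i=1,\dots,n$, on a directed acyclic graph. The disturbances are independent, the $f_{i,1}$ are Borel, and the $f_{i,2}$ are homeomorphisms. Assume that no edge is vacuous: if $j\to k$, then $f_{k,1}(pa_k)$ is not almost surely a function of the other parents of $k$. Write $x_{-j}$ for all variables except $x_j$.

**Theorem 13** *If the disturbance of every non-root variable is as in Corollary 10(ii), then $\Delta(x_{-j}\to x_j)=0$ if and only if $x_j$ has no children.*

Deleting a sink preserves the assumptions. Repeated deletion, as in Peters et al. (2014), therefore finds a causal order from $O(n^2)$ scores, with a positive margin at each step and without faithfulness.

## 5 EXAMPLES

### 5.1 ON SITUATIONS II AND III IN TABLE 1

The Cox proportional hazards model is (1) with $x_2$ the log survival time and a log-gamma disturbance with $\alpha=1$. The proportional odds model has a logistic disturbance, which is row III with $\alpha=1$ and $\lambda=2$. With a nonzero linear predictor in $p\ge2$ nondegenerate Gaussian covariates, $Y$ is a sum of independent log-HCM variables. Neither model therefore has a margin. The following shows that this is not caused by a failure of identifiability.

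**Proposition 14** *Under A1, with a scalar log-gamma disturbance and a Gaussian signal, there is no injective Borel $l$, into any $\mathbb R^k$, and no Borel $g$ for which $l(x_1)-g(x_2)$ is independent of $x_2$.*

Thus the Cox model with Gaussian covariates is identifiable for every $p$. It has a margin for $p=1$, by Theorem 11, and none for $p\ge2$.

### 5.2 ON SITUATION IV IN TABLE 1

Let $x_1$ consist of two independent uniform variables, and let $x_2$ be their sum plus Laplace noise. This is a standard linear non-Gaussian model. Convolution preserves log-concavity, so $\Delta=0$. If the Laplace noise is replaced by Gaussian noise, then $\Delta^*>0$. Here it is the Gaussian disturbance that protects the direction.

## 6 CONCLUSION

Identifiability of the PNL model guarantees a margin for scalar causes, but not for vector causes. For a scalar effect, Table 1 gives all the exceptions, and they include standard statistical models. Outside the table, no invertible representation of the cause can make the wrong direction fit arbitrarily well. A complete table for vector-valued effects with non-Gaussian disturbances remains open.

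## APPENDIX: PROOFS

We repeatedly use that $u\mapsto\nu(\cdot-u)$ is a uniformly continuous homeomorphism of $\mathbb R^q$ onto a closed subset of $L^1$.

**Proof of Theorem 3:** Let $\mathcal S$ be the set of all densities $\mu(s)\nu(t-v(s))$, symmetric or not. It is closed in $L^1$. Indeed, along a subsequence of a convergent sequence, the sections converge in $L^1(dt)$ for almost every $s$, and $v_n(s)$ converges wherever the limiting section has positive mass.

*Symmetrization.* Let $l$ be injective and Borel, and put $M=l(X)-g(Y)$ and $\delta=\operatorname{dep}(M,Y)$. Let $Y'$ have density $m$ and be independent of $(X,N)$. Define

$$C=l(X)+g(Y')=M+g(Y)+g(Y').$$

Let $R_C$ be the conditional law of $(Y',Y)$ given $C$, and let $\top$ denote exchange of the two arguments. The law of $(M,Y,Y')$ is within $\delta$ of $P_M\otimes m\otimes m$, so the second expression for $C$ gives

$$E\,d(R_C,R_C^\top)\le2\delta .$$

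An injective Borel map has a Borel left inverse. By the first expression for $C$, we therefore have $U=v_C(Y')$ with $v_c(s)=f_1(l^{-1}(c-g(s)))$. Since $N$ is independent of $(C,Y')$,

$$R_C(ds,dt)=\mu_C(ds)\,\nu(t-v_C(s))\,dt .$$

Replace $\mu_C$ by the second marginal of $R_C$, which has a density. This gives $r_C\in\mathcal S$ with $d(r_C,R_C)\le d(R_C,R_C^\top)$. As $ER_C=m\otimes m$,

$$E\,d(r_C,r_C^\top)\le6\delta,\qquad d(Er_C,m\otimes m)\le2\delta.\tag{5}$$

*Compactness.* Take $\delta_n\to0$, and let $r_n$ be the resulting random elements of $\mathcal S$. Put $\omega(h)=\sup_{|b|_\infty\le h}\|\nu(\cdot+b)-\nu\|_1$. A shift of size at most $h$ in $t$ changes any $r\in\mathcal S$ by at most $\omega(h)$ in $L^1$. Such a shift in $s$ changes it by at most $\omega(h)+2\|r-r^\top\|_1$.

For $1/h$ an integer, let $\Pi_h$ average a function over the grid cubes of side $h$ in $[-1/h,1/h]^{2q}$, and set it to zero elsewhere. The two shift bounds and (5) give

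$$\lim_{h\to0}\limsup_n E\|r_n-\Pi_hr_n\|_1=0 .$$

Each $\Pi_h$ maps the probability densities into a compact set, so the laws of the $r_n$ are relatively compact. By (5), any limit $\Lambda$ is carried by the symmetric elements of $\mathcal S$ and has mean $m\otimes m$. ∎

**Proof of Lemma 6:**

*Step 1: continuity.* This step holds for every $q$ whenever $\nu$ is positive, continuous and vanishes at infinity. By symmetry, we may take

$$\mu(s)=\int\mu(t)\nu(s-v(t))\,dt,\tag{6}$$

which has the same three properties. For almost every $s$,

$$\nu(\cdot-v(s))=\mu(\cdot)\nu(s-v(\cdot))/\mu(s),$$

and the right side is $L^1$-continuous in $s$. Hence $v$ has a continuous version, for which (2) holds everywhere. Also $r\le\|\nu\|_\infty\min(\mu(s),\mu(t))\le\|\nu\|_\infty^2$. By dominated convergence, (3) holds everywhere for these versions.

With $\psi=-\log\nu$ and $\chi=-\log\mu$, equation (2) reads

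$$\psi(t-v(s))+\chi(s)=\psi(s-v(t))+\chi(t).\tag{7}$$

Assume through Step 4 that $v$ is non-constant.

*Step 2: smoothness.* Let $\Sigma$ be the finite set of points near which $\psi$ is not smooth. For all but countably many $s_0$, almost every $t$ has both $s_0-v(t)$ and $t-v(s_0)$ outside $\Sigma$. As $\psi$ is not affine, two such points $t_1,t_2$ satisfy $\psi'(t_1-v(s_0))\ne\psi'(t_2-v(s_0))$.

By (7), $\psi(t_1-v(s))-\psi(t_2-v(s))$ is smooth near $s_0$. So is $v$, by the inverse function theorem, and then so is $\chi$. Thus $v$ and $\chi$ are smooth on an open set $O$ with countable complement, and $O=\mathbb R$ if $\Sigma=\emptyset$.

*Step 3: the case $\Sigma=\emptyset$.* The function $\Phi=-\log r$ tends to infinity at infinity. Minimizing $\Phi-\epsilon(s^2+t^2)$ over a large disc, with $\epsilon$ small, gives a point $(s_0,t_0)$ at which the Hessian of $\Phi$ is positive definite. Put

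$$a=s_0-v(t_0),\quad a'=t_0-v(s_0),\quad A(s)=v(s_0)-v(s_0+s),\quad B(t)=v(t_0)-v(t_0+t).$$

Write $\equiv$ for equality up to a function of $s$ plus a function of $t$. Then (7) gives

$$\psi(a'+A(s)+t)\equiv\psi(a+s+B(t)).\tag{8}$$

The Hessian has diagonal entries $\psi''(a),\psi''(a')>0$ and off-diagonal entry $\psi''(a')A'(0)=\psi''(a)B'(0)$. Hence $\theta=A'(0)B'(0)\in[0,1)$.

If $\theta=0$, then $B'(0)=0$. Differentiating (8) in $t$ at $0$ then shows that $\psi'(a'+A(s))$ is constant. Since $\psi''(a')>0$, this forces $A=0$, which is excluded. So $0<\theta<1$.

Let $T=B\circ A$ and $K(s,t)=\psi(a+s+t)-\psi(a+s)-\psi(a+t)+\psi(a)$. Substituting $A(t)$ for $t$ makes the left side of (8) symmetric. Therefore $K(Ts,t)=K(s,Tt)$, with exact equality because both sides vanish on the axes.

Put $S(t)=\psi'(a+t)-\psi'(a)$ and $H(t)=\psi''(a+t)-\psi''(a)$. Differentiating once and twice in $s$ at $0$ gives

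$$S\circ T=\theta S,\qquad H\circ T=\theta^2H+T''(0)S .$$

The image of the segment from $0$ to $t$ under $T^n$ is an interval containing $0$ on which $S=O(\theta^n)$. As $S'(0)>0$, it follows that $T^nt\to0$ for every $t$.

The function $G=H-T''(0)S/(\theta-\theta^2)$ satisfies $G\circ T=\theta^2G$. Hence $G(0)=G'(0)=0$, and $G=cS^2+o(S^2)$ near $0$ for some $c$. Consequently, for every $t$,

$$(G-cS^2)(t)=\theta^{-2n}(G-cS^2)(T^nt)\to0 .$$

So $\psi''=Q(\psi')$ on $\mathbb R$, for a polynomial $Q$ of degree at most two. In degree zero, $\psi'$ is affine. In degree one, it is a constant plus an exponential. In degree two, a non-constant solution defined on all of $\mathbb R$ lies between two real roots of $Q$ and is logistic. Since $\nu$ is integrable, these are rows I–III.

*Step 4: the case $\Sigma\ne\emptyset$.* Let $\Gamma=\{(s,t)\in O^2:t-v(s)\in\Sigma\}$. If $s,t\in O$ and $s-v(t)\notin\Sigma$, then (7) shows that $\psi$ is smooth near $t-v(s)$. Hence $\Gamma$ is symmetric. On $O^2\setminus\Gamma$, differentiating (7) in each variable and eliminating $\psi'(s-v(t))$ gives

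$$(1-v'(s)v'(t))\,\psi'(t-v(s))=\chi'(t)-v'(t)\chi'(s).\tag{9}$$

Let $(s,t)\in\Gamma$, with $t=v(s)+\sigma$. By symmetry of $\Gamma$, the function $s'-v(v(s')+\sigma)$ takes values in $\Sigma$ for $s'$ near $s$, so it is locally constant. Thus $v'(s)v'(t)=1$.

Since $\psi'$ is locally bounded, the right side of (9) vanishes at $(s,t)$. If $v''(t)\ne0$, dividing (9) at fixed $s$ would make $\psi$ smooth at $\sigma$. So $v''(t)=0$. On the projection $E$ of $\Gamma$, which is open, we therefore have $v'\ne0$ and $v''=0$. Then (9) gives $\chi''=0$ on $E$.

Let $V=v(\mathbb R)$, a nondegenerate interval. The set $E=O\cap(v(O)+\Sigma)$ differs from $V+\Sigma$ by a countable set, so $\bar E=\bar V+\Sigma$. If $s\in O$, $v'(s)\ne0$ and $\sigma\in\Sigma$, then $(s',v(s')+\sigma)\in\Gamma$ for points $s'$ arbitrarily close to $s$. This has two consequences:

- $v$ is constant on each interval outside $\bar E$;
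- $s-v(v(s)+\sigma)\in\Sigma$ for all $s\in\bar E$ and $\sigma\in\Sigma$.

On a component $I$ of $\bar E$, the last expression is a constant $\sigma'$. In particular, $v$ is injective on every component. Let $J$ be the component containing $V+\sigma$. The injections $v+\sigma:I\to J$ and $v+\sigma':J\to I$ compose to the identity, so they are inverse bijections.

It follows that the components are the sets $V+\sigma$, and that $v$ maps each of them onto $V$, all with the same orientation. As $v$ is constant between consecutive components, there is only one component.

If $V=\mathbb R$, then $v$ is injective, and (6) shows that $\mu'$ is continuous, because $\nu'$ is bounded and continuous off $\Sigma$. But $\chi'$ takes only countably many values. It is then constant, which contradicts the integrability of $\mu$.

So $V\ne\mathbb R$, and $\Sigma$ is a single point, which we move to $0$. Now $v$ is an involution of $V$, and it is constant on each complementary half-line. If $V$ is bounded above, (7) shows that $\psi'(t-v(s))$ does not depend on $s$ for $t>\max V$, so $\psi$ is affine on $(0,\infty)$. Likewise $\psi$ is affine on $(-\infty,0)$ if $V$ is bounded below. If $V$ is a half-line, $v$ is the identity on it, and (7) shows that $\psi''$ is even off $0$. In every case $\nu$ is as in row IV.

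Comparing the jumps of the $t$-derivatives in (7) gives $|v'|=1$ on $E$. Hence $v(s)=\max(a,s)-\max(s-b,0)$ for suitable $a,b$. The choice $a=b$ covers constant $v$.

*Step 5: the formulas.* Expression IV is symmetric and, for fixed $s$, proportional to $\nu(t-v(s))$ with the $v$ just found. Its ratio to $r$ is symmetric and depends only on $s$, so it is constant.

In row II, $\log r-\alpha(s+t)$ is symmetric and affine in $e^t$, hence bi-affine in $(e^s,e^t)$. In row III, the same holds for $(re^{-\alpha(s+t)})^{-1/\lambda}$. The signs of the $c_i$ follow from the signs of the coefficients of these affine functions as $s\to\pm\infty$.

In row I, in any dimension, $\log r+(|s|^2+|t|^2)/2$ is symmetric and bi-affine. It equals a constant plus $c\cdot(s+t)+s\cdot Bt$ with $B$ symmetric, and integrability requires $\|B\|<1$. ∎

**Proof of Lemma 7:** Write $\nu_u$ for the law of $u+N$. Fix $\epsilon>0$. The constants in $O(\epsilon)$ are absolute.

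*Step 1: an integer-valued model.* By hypothesis there is an elementary model, with $U'=F(Z)$, $Y'=U'+N$ and $M=Z-g(Y')\in\mathbb R^k$, and a coupling of $X$ and $Z$, independent of $N$, such that $E\,d(\nu_U,\nu_{U'})<\epsilon$.

Put $\hat Z=\lfloor Z/h\rfloor$ and $\hat g=\lfloor g/h\rfloor$, coordinatewise. Then

$$\hat Z-\hat g(Y')=\lfloor(M+\eta(Y'))/h\rfloor,\qquad|\eta|_\infty\le h .$$

Since $M$ has a density and is independent of $Y'$, we have $\operatorname{dep}(\hat Z-\hat g(Y'),Y')<\epsilon$ for small $h$. As $h\to0$ dyadically, $U'$ is also approximated in probability by functions of $\hat Z$. Fix such a small $h$.

Choose an additive map $\varphi:\mathbb Z^k\to\mathbb Z$ that is injective on a finite set containing $\hat Z$ with probability at least $1-\epsilon$. Expansion in a large base provides one. Put $J=\varphi(\hat Z)$ and $\gamma=\varphi\circ\hat g$. For suitable points $u_j$,

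$$\operatorname{dep}(J-\gamma(Y'),Y')<\epsilon,\qquad E\,d(\nu_{U'},\nu_{u_J})=O(\epsilon).$$

Let $\mathbf b=(1,0,\dots,0)\in\mathbb R^p$, and let $W$ be uniform on $(0,1)^p$ and independent of everything else. Let $Q$ be the law of $(J\mathbf b+W,\,u_J+N)$. If $(x,y)\sim Q$, then

$$\operatorname{dep}(x-\gamma(y)\mathbf b,\,y)=O(\epsilon).\tag{10}$$

*Step 2: matching boxes.* Let $C_A$ be the cube of a fine grid that contains $X$. Since $X$ has a density, the grid and points $\bar u_a$ can be chosen so that $E\,d(\nu_U,\nu_{\bar u_A})<\epsilon$, and so that the law $P$ of $(X,Y)$ is within $O(\epsilon)$ of

$$\sum_a\Pr(A=a)\operatorname{Unif}(C_a)\otimes\nu_{\bar u_a}.$$

The triangle inequality gives $E\,d(\nu_{\bar u_A},\nu_{u_J})=O(\epsilon)$.

Keep finitely many pairs $(a,j)$, with positive weights $w_{aj}=\Pr(A=a,J=j)$ summing to at least $1-\epsilon$. Choose disjoint closed boxes $D_{aj}$ in the interior of $C_a$, of relative volume $(1-\epsilon)\Pr(J=j\mid A=a)$. Choose disjoint closed boxes $D'_{aj}\subset j\mathbf b+(0,1)^p$, of volume $(1-\epsilon)\Pr(A=a\mid J=j)$. Up to $O(\epsilon)$ in total variation,

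$$P\approx\sum w_{aj}\operatorname{Unif}(D_{aj})\otimes\nu_{u_j},\qquad Q\approx\sum w_{aj}\operatorname{Unif}(D'_{aj})\otimes\nu_{u_j}.$$

*Step 3: the diffeomorphism.* There is a diffeomorphism $l$ that maps every $D_{aj}$ affinely onto $D'_{aj}$. First contract the boxes affinely, within disjoint neighborhoods, to tiny cubes. Next translate these cubes one at a time, along paths avoiding the others, to distant positions and from there to the centers of their targets. This is possible because $p\ge2$. Finally expand them. Each operation is the flow of a compactly supported smooth vector field.

The law of $(l(X),Y)$ is within $O(\epsilon)$ of $Q$, and (10) completes the proof. ∎

**Proof of Theorem 8:** Pinsker's inequality gives (iii)⇒(i), and (i)⇒(ii) is trivial.

*(ii)⇒(iv).* By Theorem 3 and Step 1 of Lemma 6, (3) holds everywhere.

Suppose that the disturbance is not special. By Lemma 6, every $r$ in (3) has the form $\nu(s-u)\nu(t-u)$. For each Borel set $A$, the variable $\nu_u(A)$ then has mean $m(A)$ and second moment $m(A)^2$ under $\Lambda$. Hence $m=\nu_u$ for some $u$. Comparing characteristic functions near zero gives $U=u$ almost surely, contrary to A1.

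In rows II–IV, put $s=u+x$ and $t=u-x$ in Lemma 6, so that $e^s+e^t=2e^u\cosh x$. In rows II and III, every $r(u+x,u-x)$ is completely monotone in $\cosh x$. So is the mixture (3), and $m$ is log-HCM. In row IV, every $r$ satisfies $r(u+x,u-x)\le r(u,u)$. Thus $m(u+x)m(u-x)\le m(u)^2$, and the continuous density $m$ is log-concave.

In row I we argue for arbitrary $q$. The function $L(s)=E\exp(s\cdot U-|U|^2/2)$ is proportional to $m(s)e^{|s|^2/2}$ for real $s$. It is entire on $\mathbb C^q$, with $|L(s)|\le e^{|s|^2/2}$. Absorbing normalizing constants into a positive measure $\tilde\Lambda$, (3) becomes

$$L(s)L(t)=\int e^{c\cdot(s+t)+s\cdot Bt}\,\tilde\Lambda(dc,dB),$$

with $B$ real, symmetric and of norm less than one. Taking $t=0$ shows that $c$ has all exponential moments under $\tilde\Lambda$. So the identity extends to complex $s$ and $t$.

At $t=\bar s$ the exponent is real, which gives $|L(s)|^2>0$. Hence $\log L$ is entire with real part at most $|s|^2/2$. It is therefore a polynomial of degree at most two, and $m$ is Gaussian.

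*(iv)⇒(i), with smooth $l$.* We verify the hypothesis of Lemma 7. In row I, $U$ is Gaussian, and a Gaussian law is elementary: take $Z$ standard normal, $F$ affine and $g(Y')=E[Z\mid Y']$.

For the other rows, let $a_1,\dots,a_k>0$, and consider densities of $(z,y)$ proportional to $\exp(\alpha y+\sum_ia_iz_i)$ times

$$
\begin{aligned}
&\text{II.}&&\exp\Big\{-\sum_i(c_i+e^y)e^{z_i}\Big\},&&c_i>0,\\
&\text{III.}&&\Big\{\sum_i(c_i+e^y)e^{z_i}\Big\}^{-\lambda},&&c_i>0,\\
&\text{IV.}&&\exp\Big\{-\lambda\max_i\big(z_i+\max(c_i,y)\big)\Big\},&&c_i\in\mathbb R.
\end{aligned}
$$

In III and IV we require $k\ge2$ and $\sum a_i=\lambda$, and we fix $z_k=0$. Given $z$, the variable $y$ follows a translate of $\nu$. Given $y$, the vector $z$ follows a translate of a fixed density. The marginal of $y$ is proportional to

$$e^{\alpha y}\prod_i(c_i+e^y)^{-a_i}\quad\text{(II, III)},\qquad\exp\Big\{\alpha y-\sum_ia_i\max(c_i,y)\Big\}\quad\text{(IV)}.\tag{11}$$

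Whenever (11) is integrable, the corresponding signal law is elementary.

It suffices to show that $m$ is a pointwise limit of multiples of (11). These functions are log-concave, so they are then eventually integrable and converge in $L^1$. The characteristic function of $\nu$ is proportional to $\Gamma(\alpha+i\xi)$, to $\Gamma(\alpha+i\xi)\Gamma(\lambda-\alpha-i\xi)$, or to $[(\alpha+i\xi)(\lambda-\alpha-i\xi)]^{-1}$. It has no zeros, so the signal laws converge weakly to that of $U$.

The slopes of $\log m$ lie between the extreme slopes of $\log\nu$. They are at most $\alpha$, and in rows III and IV they are at least $\alpha-\lambda$. In row IV, interpolate the concave function $\log m$ linearly on a fine finite grid, and continue it with slope $\alpha$ on the left and $\alpha-\lambda$ on the right. This gives the required approximations.

In rows II and III we use the canonical representation of HCM densities (Bondesson, 1992, Sections 5.2–5.3; the class is also recalled in James et al., 2008, Section 1.4). It states that a log-HCM density has the form $Ce^{\beta y}h_1(e^y)h_2(e^{-y})$, where $\beta\in\mathbb R$ and

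$$h_j(t)=\exp\Big\{-b_jt-\int_{[1,\infty)}\log\frac{c+t}{c+1}\,\kappa_j(dc)\Big\},$$

with $b_j\ge0$ and positive measures $\kappa_j$ satisfying $\int(1+c)^{-1}\kappa_j(dc)<\infty$.

As $y\to-\infty$, the upper slope bound gives $b_2=0$ and $\beta+|\kappa_2|\le\alpha$, where $|\cdot|$ denotes total mass. Let $\kappa$ be the sum of $\kappa_1$, the image of $\kappa_2$ under $c\mapsto1/c$, and an atom of mass $\alpha-\beta-|\kappa_2|$ at $0$. Then

$$\log m(y)=\text{const}+\alpha y-b_1e^y-\int_{[0,\infty)}\log\frac{c+e^y}{c+1}\,\kappa(dc).$$

In row III, the lower slope bound gives $b_1=0$ and $|\kappa|\le\lambda$.

Approximate the integral pointwise by using finitely supported measures on $(0,\infty)$ of no greater mass. At the $n$-th stage, add an atom at $c=n$. In row II give it mass $nb_1$, so that its contribution to the integral tends to $b_1(e^y-1)$. In row III give it the mass missing from $\lambda$, so that its contribution tends to zero. These are the required approximations.

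*(iv)⇒(iii).* Now $m$ and $\nu$ are log-concave. Thus $E|Y|$, $\|\nu'\|_1$ and $I(X;Y)$ are finite.

For dyadic $h$, let $\bar Y$ record the cell containing $Y$ when $[-1/h,1/h]$ is cut into intervals of length $h$, with one further cell for the complement. There are $O(h^{-2})$ cells, and the last has probability $O(h)$. Averaging $\nu(\cdot-u)$ or $m$ over the short cells changes it by at most $h\|\nu'\|_1$ in $L^1$. Hence $E\,d(P_{X|Y},P_{X|\bar Y})=O(h)$.

By the preceding part, choose a smooth diffeomorphism $l$ and a function $g$ such that $M=l(X)-g(Y)$ has $\operatorname{dep}(M,Y)\le h$. In each cell, pick a point $y$ at which

$$d(P_{M|Y=y},P_M)+d(P_{X|Y=y},P_{X|\bar Y})$$

is at most its conditional mean over the cell, and set $\bar g=g(y)$ on that cell. Then $\bar M=l(X)-\bar g(\bar Y)$ has $\delta=\operatorname{dep}(\bar M,\bar Y)=O(h)$.

Two laws on $K$ points at distance $\delta$ have entropies differing by at most $\delta\log K+H_2(\delta)$, where $H_2$ is the binary entropy. This follows from Fano's inequality. By concavity of $H_2$, we get $I(\bar M;\bar Y)=O(h\log(1/h))$. Finally,

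$$I(\bar M;Y\mid\bar Y)=I(X;Y\mid\bar Y)=I(X;Y)-I(X;\bar Y)\to0,$$

since the partitions increase and generate the Borel sets. The chain rule gives $I(\bar M;Y)\to0$. ∎

**Proof of Corollary 10:** Part (i) is the argument for row I above, after whitening the disturbance.

For (ii), suppose that $\Delta^*=0$. By the argument at the start of (ii)⇒(iv), some $\nu$-reversible $r$ has a non-constant $v$, which we may take continuous. Some coordinate $v_i$ is then non-constant along an open set of lines parallel to some axis $j$.

Restrict $s$ to one of these lines, and $t$ to a line parallel to axis $i$. By Fubini's theorem, the lines can be chosen so that the restriction of $r$ is integrable. After normalization, $t_i$ given $s_j$ follows a non-constant translate of $\nu_i$. By symmetry, $s_j$ given $t_i$ follows a translate of $\nu_j$. This scalar model has $\Delta^*=0$, so $\nu_i$ is special by Theorem 8, a contradiction. ∎

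**Proof of Theorem 11:** A reverse model has $\Delta=0$ by definition. Conversely, let $(l_n,g_n)$ be a minimizing sequence for $\Delta=0$. Changing signs if necessary, we take each $l_n$ increasing.

The distribution function $H_n$ of the residual, and the conditional distribution function $F_y$ of $X$ given $Y=y$, are homeomorphisms from $\mathbb R$ onto $(0,1)$. The latter depends continuously on $y$. Along a subsequence, for almost every $y$,

$$H_n(l_n(\cdot)-g_n(y))\to F_y\quad\text{uniformly}.$$

So for $y,y'$ in a set of full measure, $F_y\circ F_{y'}^{-1}$ is the uniform limit of $H_n(H_n^{-1}(\cdot)+g_n(y')-g_n(y))$. For fixed $n$ these maps commute, and each lies on one side of the identity. Both properties pass to the limit. By continuity, they hold for all the maps $T_y=F_y\circ F_0^{-1}$.

Each $T_y$ is continuously differentiable on $(0,1)$, with

$$T_y'(F_0(x))=\frac{\nu(y-f_1(x))\,m(0)}{\nu(-f_1(x))\,m(y)} .$$

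Since $T_y-\mathrm{id}$ does not change sign, this derivative equals one at a fixed point. A point fixed by all $T_y$ would therefore make $m$ a translate of $\nu$, and $U$ constant. So there is no such point.

The group generated by the $T_y$ is path-connected. Its orbits are thus nondegenerate intervals, and they are open by homogeneity. The action on $(0,1)$ is therefore transitive and, the group being abelian, free.

By Hölder's theorem, a group of increasing homeomorphisms acting freely on an open interval is isomorphic, as an ordered group, to a subgroup of $\mathbb R$. Here that subgroup has the order type of $(0,1)$, so it is all of $\mathbb R$. We obtain an increasing bijection $\zeta:(0,1)\to\mathbb R$ and a continuous $g$ with $\zeta\circ T_y=\zeta-g(y)$. For $l=\zeta\circ F_0$, the residual $l(X)-g(Y)=\zeta(F_Y(X))$ is independent of $Y$. ∎

**Proof of Theorem 13:** For a sink, the true functions give the independent residual $e_j$.

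Otherwise, let $k$ be the last child of $j$ in a causal order. Let $S$ consist of the variables before $k$ other than $x_j$, and let $e_{>k}$ collect the disturbances after $k$. No variable after $k$ has $j$ as a parent. Hence $x_{-j}$ and $(S,x_k,e_{>k})$ determine each other, and $e_{>k}$ is independent of $(S,x_j,x_k)$.

Suppose that residuals $M_n=l_n(x_j)-g_n(x_{-j})$ satisfy

$$\operatorname{dep}(M_n,x_{-j})=E\,d(P_{M_n|x_{-j}},P_{M_n})\to0 .$$

Along a subsequence, the conditional expectation of this distance given $(S,e_{>k})$ tends to zero almost surely. The conditional value of $\operatorname{dep}(M_n,x_k)$ is at most twice that expectation.

Given $(S,e_{>k})$, the pair $(x_j,x_k)$ thus follows (1), with disturbance $e_k$ and $\Delta^*=0$. By Corollary 10(ii), its signal is constant. So $f_{k,1}(pa_k)$ is almost surely a function of $S$.

The roots are independent and the other disturbances have positive densities, so the joint law is equivalent to the product of its marginals. By Fubini's theorem, $f_{k,1}(pa_k)$ is then almost surely a function of the parents other than $x_j$. The edge $j\to k$ is vacuous, a contradiction. ∎

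**Proof of Proposition 14:** Suppose that such $l$ and $g$ exist. Normalize the disturbance as in Table 1, and regard $\rho=e^{-U}$ as a Borel function of $l(X)$. For $t>-1$, let $P_t$ be the law of $l(X)$ given $e^Y=1+t$, with expectation $E_t$. Then

$$\frac{dP_t}{dP_0}=\frac{e^{-t\rho}}{L(t)},\qquad L(t)\propto E\big[\rho^\alpha e^{-(1+t)\rho}\big].$$

By continuity in $t$, every $P_t$ is the translate of $P_0$ by a vector $\gamma(t)\in\mathbb R^k$, and $\gamma$ is continuous. These translations preserve the null sets of $P_0$. The operators $\tau_t\phi=\phi(\cdot-\gamma(t))$ therefore act on functions defined $P_0$-almost everywhere, and they are invertible and commute.

Computing the density of the translate by $\gamma(t)+\gamma(1)$ in both orders gives $t\rho+\tau_t\rho=\rho+t\tau_1\rho$. With $D=\tau_1-1$, it follows that $\tau_t=1+tD$ on the space $\mathcal V=\mathbb R[D]\rho$. By induction, the translate by $\sum_i\gamma(t_i)$ has log-density $-\pi(D)\rho$ plus a constant, where

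$$\pi(x)=\Big(\prod_i(1+t_ix)-1\Big)\Big/x .$$

By invariance of domain, the map $(t_1,\dots,t_{k+1})\mapsto\sum_i\gamma(t_i)$ is not injective on $\{0<t_1<\dots<t_{k+1}\}$. So some nonzero polynomial in $D$ sends $\rho$ to a constant. As $D$ annihilates constants, $\mathcal V$ is finite-dimensional. Hence

$$-L'(t)/L(t)=E_t\,\rho=E_0\big[(1+tD)^{-1}\rho\big]$$

is a rational function of $t$.

This function stays bounded as $t\downarrow-1$, since the lognormal variable $\rho$ has all moments. Thus $L$ continues analytically across $-1$. But $\rho$ has no exponential moment, so $-1$ is the abscissa of convergence of $L$. The Laplace transform of a positive measure is singular at its abscissa of convergence, by the Pringsheim–Landau theorem. This is a contradiction. ∎
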